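\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title[Viscosity comparison without verification]{Viscosity comparison without verification: the optimal diffusion of a smooth game can be non-unique and miss the value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Stochastic differential games, viscosity solutions, non-smooth verification, uniqueness in law, linearized equation}
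\subjclass[2020]{Primary 91A15, 60H10; Secondary 35J60, 49L25}

\begin{abstract}
For Dynkin games, viscosity comparison implies that the strategies read off from the viscosity solution produce the value along every weak solution of the state equation. We show that this fails when the players control the volatility. We construct a uniformly non-degenerate game, with smooth coefficients independent of the state, whose Hamiltonian has a unique saddle point. Comparison holds, and the game has a value, which is smooth outside a compact null set. Nevertheless, when \emph{both} players use the saddle point feedback, the state equation is not unique in law, and the pay-offs of its weak solutions fill an interval. In particular, Nadirashvili's non-uniqueness phenomenon occurs for the linearization of a uniformly elliptic equation $F(D^2v)=0$ at one of its solutions.
\end{abstract}

\maketitle

\section{Introduction}

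In \cite{BS}, Bayraktar and S\^{\i}rbu show that a viscosity comparison principle is enough to solve a Dynkin game. The viscosity solution is the value, and the stopping rules it suggests are optimal. They need neither smoothness nor uniqueness in law, and their conclusion holds along \emph{every} weak solution of the state equation. S\^{\i}rbu \cite{S} extended the identification of the value to games in which the players control the diffusion (see \cite{FS} for the classical theory).

This note is about the second half of the statement. A solution $v$ of the Isaacs equation $F(D^2v)=0$ suggests a strategy to each player: at $x$, play the saddle point of the Hamiltonian at $D^2v(x)$. If both players do so, is the expected pay-off equal to $v$? For non-degenerate diffusions there are two classical cases where the answer is yes.

1. There is only one player. Then $F$ is convex or concave, $v$ is $C^2$ by the Evans--Krylov theorem (see \cite{CC}), and It\^o's formula applies.

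2. The players control only the drift. Then the equation is semi-linear, and one can use Sobolev estimates \cite{F} or backward equations \cite{HL}.

When both players control the volatility, the results we know either give nearly optimal strategies \cite{S,K2}, or verify optimality under additional regularity hypotheses on the solution (see \cite{PTZ}). There is, however, a good reason to expect that no such hypothesis is needed. If $F$ is smooth, the generator of the optimally controlled state $X$ is the linearized operator $DF(D^2v):D^2$. It annihilates the first derivatives of $v$. Formally, then, $Dv(X)$ is a bounded martingale and $\E\int|D^2v(X_t)|^2dt<\infty$, which is more integrability than It\^o's formula asks for.

Theorem \ref{main} shows that the answer is nevertheless negative: \emph{the state process of optimal play need not be unique in law, and it can pay the wrong amount although neither player ever deviates.}

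The closest earlier results are those of Nadirashvili \cite{N} and Safonov \cite{Sa}, who found uniformly elliptic diffusions with measurable coefficients which are not unique in law. We borrow from them the general scheme of oscillations on many nested scales. Their coefficients can be chosen freely. Ours must be a smooth function of the Hessian of a solution, must annihilate that solution and its gradient, and must come from an equation for which comparison holds. Non-classical solutions of $F(D^2v)=0$ were discovered by Nadirashvili and Vl\u{a}du\c{t} \cite{NV}, and we follow them in building $F$ from a function whose Hessians have indefinite differences. Chu \cite{C} obtained large singular sets by adding small perturbations to a cubic whose third derivatives dominate them; a similar domination is used in Lemma \ref{pairs}. His solutions are $C^{1,1}$, so It\^o's formula does hold for them.

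Two devices make the construction work. First, the coordinates are divided into five blocks, which take turns in keeping the differences of Hessians indefinite. Second, a single periodic profile (Lemma \ref{V}) produces a sub-solution of the linearized equation in spite of all the constraints on the coefficients. We make no attempt to minimize the dimension.

\section{The set-up and main results}

Let $\mathbb{S}$ be the space of symmetric $d\times d$ matrices, with the scalar product $M:N=\mathrm{Tr}(MN)$. We call $M$ \emph{semi-definite} if $M\geq0$ or $M\leq0$. Both players take their actions in the unit sphere $\A$ of $\mathbb S$. Let $a:\A\times\A\to\mathbb S$ be continuous and positive definite. A \emph{feedback} is a Borel map from $\R^d$ to $\A$. Given two feedbacks $\alpha$ and $\beta$, consider
\begin{equation}\label{sde}
dX_t=\sqrt{2a(\alpha(X_t),\beta(X_t))}\,dB_t,\qquad X_0=x,
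\end{equation}
and denote by $\mathcal X^x(\alpha,\beta)$ the convex set of laws of its weak solutions. Let $\tau$ be the exit time from a bounded smooth convex domain $\Omega$. We use three facts from \cite[Sections 2.2 and 2.6]{K}. The set $\mathcal X^x(\alpha,\beta)$ is not empty. Its elements satisfy Krylov's estimate
\begin{equation}\label{krylov}
\E\int_0^\tau|f(X_t)|\,dt\leq C\|f\|_{L^d(\Omega)},
\end{equation}
with $C$ independent of the feedbacks. Finally, if $(\alpha_k,\beta_k)\to(\alpha,\beta)$ a.e., then any sequence $\PP_k\in\mathcal X^x(\alpha_k,\beta_k)$ is tight, and its limit points belong to $\mathcal X^x(\alpha,\beta)$.

The player choosing $\beta$ pays $J(\PP):=\E^{\PP}[g(X_\tau)]$ to the player choosing $\alpha$. The amounts that they can guarantee are
$$v_*(x):=\sup_\alpha\inf_\beta\inf_{\PP\in\mathcal X^x(\alpha,\beta)}J(\PP)\ \leq\ v^*(x):=\inf_\beta\sup_\alpha\sup_{\PP\in\mathcal X^x(\alpha,\beta)}J(\PP).$$
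Under the Isaacs condition
$$F(M):=\max_{\alpha\in\A}\min_{\beta\in\A}\,a(\alpha,\beta):M=\min_{\beta\in\A}\max_{\alpha\in\A}\,a(\alpha,\beta):M,$$
the equation of the game is
\begin{equation}\label{pde}
F(D^2v)=0\ \text{ in }\Omega,\qquad v=g\ \text{ on }\partial\Omega.
\end{equation}

\begin{Theorem}\label{main}
Let $d=625000$. One can choose $a$, $\Omega$ and $g$, all of class $C^\infty$, with the following properties.
\begin{enumerate}
\item For each $M\neq0$, the function $a(\alpha,\beta):M$ has exactly one saddle point, namely $\alpha=\beta=M/|M|$. The operator $F$ is uniformly elliptic and $C^\infty$ outside the origin, and $a(\alpha,\alpha)=DF(\alpha)$.
\item Viscosity comparison holds for \eqref{pde}. The unique solution $v$ belongs to $C^1(\overline\Omega)$, and $v_*=v=v^*$. Outside a compact null subset of $\Omega$, $v$ is $C^\infty$ and $D^2v\neq0$.
\item Let $\alpha^*=\beta^*=D^2v/|D^2v|$ a.e.\ in $\Omega$, and let them be constant outside $\Omega$. For every $x\in\Omega$ there is $\delta(x)>0$ such that
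$$\{J(\PP):\PP\in\mathcal X^x(\alpha^*,\beta^*)\}\supset[v(x),v(x)+\delta(x)].$$
\item There are $C^\infty$ feedbacks $(\alpha_k,\beta_k)\to(\alpha^*,\beta^*)$ a.e.\ such that the laws $\PP_k^x$ of the corresponding strong solutions satisfy $\liminf_kJ(\PP^x_k)\geq v(x)+\delta(x)$ for every $x\in\Omega$.
\end{enumerate}
\end{Theorem}

\begin{Remark}{\rm
By \eqref{krylov}, the state spends no time in the singular set of $v$. The failure in (iii) therefore cannot be repaired by a better choice of the actions on that set.}
\end{Remark}

We will construct two continuous functions $u$ and $w$, smooth outside a null set $\Sigma$, and only afterwards the operator and the game. Outside $\Sigma$ we will have
$$F(D^2u)=0,\qquad DF(D^2u):D^2w>0,$$
and yet $w-u$ will have an interior maximum. For $\theta=(t,e)\in\R\times\R^d$ write
$$\partial_\theta f:=tf+e\cdot Df.$$
Since $F$ is homogeneous and independent of $x$, the matrix $DF(D^2u)$ is orthogonal to $\partial_\theta D^2u$ for all $\theta$. Hence we must rule out the inequality $D^2w\leq\partial_\theta D^2u$ for \emph{every} $\theta$. This is the main difficulty.

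The construction depends on one large integer $n$. Positive constants $c$, and those implied by $O(\cdot)$, do not depend on $n$. Constants $C$ may depend on $n$. None of them depends on the level $k$ introduced below.

\subsection{Two periodic profiles}

Split $\{1,\dots,d\}$ into five equal \emph{blocks} $B_k$, indexed by $k\in\Z$ with $B_{k+5}=B_k$. Split each block into $25$ \emph{groups} of $5000$ indices, and each group into two halves. For a set of indices $B$, let $M|_B$ be the corresponding principal sub-matrix of $M$.

Two indices in opposite halves of one group form a \emph{label pair}. Each group contains $10d$ label pairs and more than $2d+1$ other pairs. Among any three indices there are two which do not form a label pair. Let $\LL\subset\mathbb S$ be the space of matrices whose only non-zero entries are at label pairs. These matrices have zero diagonal.

Fix smooth $1$-periodic functions $\omega_1,\omega_2,\phi$ on $\R$ such that
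\begin{itemize}
\item $\omega_1(s)=s$ and $\omega_2(s)=0$ for $|s|\leq1/4$, and $(\omega_1',\omega_2')$ never vanishes;
\item $\phi(s)=|\sin\pi s|$ if $|\sin\pi s|\geq1/(2d)$, and $0\leq\phi(s)<1/d$ otherwise.
\end{itemize}
For a pair $P=\{p,q\}$ put $\xi^P:=\omega_1(\xi_p)\omega_1(\xi_q)$. In each group $G$ choose distinct non-label pairs $P(G)$ and $P(G,l,i)$, for $l\notin G$ and $i=1,2$. Define, on $\R^d$,
$$W_k(\xi):=\sum_{G\subset B_k}\Big(\xi^{P(G)}+\sum_{l\notin G}\sum_{i=1}^2\omega_i(\xi_l)\,\xi^{P(G,l,i)}\Big),\qquad h_k(\xi):=\sum_{p\in B_k}\phi(\xi_p).$$
A group $G\subset B_k$ is \emph{clean} at $\xi$ if $\mathrm{dist}(\xi_p,\Z)<1/5$ for all $p\in G$. Near such a point, each term coming from another group contains at most one variable from $G$ and is affine in it. Therefore
\begin{equation}\label{clean}
\begin{gathered}
D^2W_k|_G\text{ has the entry $1$ at $P(G)$, the entry $\omega_i(\xi_l)$ at $P(G,l,i)$,}\\
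\text{and zeros elsewhere.}
\end{gathered}
\end{equation}

\begin{Lemma}\label{W}
Assume $h_k(\xi)\leq6$. Then at most $12$ groups of $B_k$ are not clean at $\xi$. For all $\theta$ and all $Q\in\LL$, the matrix $(\partial_\theta D^2W_k(\xi)+Q)|_{B_k}$ has an eigenvalue $\geq|\theta|/c$ and an eigenvalue $\leq-|\theta|/c$.
\end{Lemma}
\begin{proof}
A group which is not clean contributes more than $1/2$ to $h_k$. Take two clean groups. Every index $l$ lies outside one of them. By \eqref{clean}, the numbers $t$ and $t\omega_i(\xi_l)+e_l\omega_i'(\xi_l)$, for all $l$ and $i$, are off-diagonal entries of $2\times2$ principal sub-matrices with zero diagonal. One of these numbers has absolute value at least $|\theta|/c$.
\end{proof}

We turn to the second profile. Fix a smooth $\gamma:\R\to(-2,62)$ with $\gamma'>0$, $\gamma(4)=-1$ and $\gamma(5)=61$. Choose an index $z\in B_k$ (the same for $k$ and $k+5$), and define the linear forms
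$$\pi_{k,z}(\xi):=\xi_z,\qquad\pi_{k,l}(\xi):=\xi_l+\xi_z\quad(l\neq z).$$
Let $\psi$ be smooth and $1$-periodic, with
$$|\psi|+|\psi'|\leq c/n,\qquad-c/n\leq\psi''\leq cn,\qquad\psi''(s)\geq n\ \text{ if }\ |s-\tfrac12|\leq4n^{-2}.$$
(Take for $\psi''$ a bump of height $2n$ and width $O(n^{-2})$, minus its mean.) Set
$$\Gamma_k:=n^{\gamma(h_k)},\qquad\Psi_k(\xi):=n^{-2}\sum_{l=1}^d\psi(n\pi_{k,l}(\xi)),\qquad V_k:=(\Psi_k-1)\Gamma_k.$$
The function $V_k$ and its first two derivatives are $O(n\Gamma_k)$. We say that $\xi$ is \emph{near a wall} if $\mathrm{dist}(n\pi_{k,l}(\xi),\frac12+\Z)\leq4n^{-2}$ for some $l$.

The next lemma says that one block is enough to read the size of $\theta$.

\begin{Lemma}\label{V}
Let $m>0$ and $Q\in\LL$, and assume that, at a point $\xi$,
\begin{equation}\label{feasible}
mD^2V_k|_{B_k}\leq(\partial_\theta D^2W_k+Q)|_{B_k}+O\big(n^{-1}(m\Gamma_k+|\theta|)\big).
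\end{equation}
For large $n$, the following hold at that point.
\begin{enumerate}
\item If $h_k\leq6$, then $|\theta|\leq c\,m\Gamma_k\log^2n$.
\item If $h_k\geq3$, then $|\theta|\geq m\Gamma_k/c$.
\item If $h_k\leq 6$, then $\xi$ is not near a wall.
\end{enumerate}
\end{Lemma}
\begin{proof}
We drop the index $k$. We have
$$D^2V=\Gamma D^2\Psi+D\Gamma\otimes D\Psi+D\Psi\otimes D\Gamma-(1-\Psi)D^2\Gamma.$$
Here $D^2\Psi\geq-(c/n)I$, and the last three terms are $O(\Gamma\log^2n)$. So $D^2V\geq-c\,\Gamma(\log^2n)I$, and (i) follows from Lemma \ref{W}.

If $h\geq3$, then $\phi(\xi_p)\geq1/d$, and thus $\phi''(\xi_p)\leq-\pi^2/d$, for at least three indices $p\in B_k$. Choose two of them which do not form a label pair, and a unit vector $y$ in their coordinate plane with $y\cdot Dh=0$. Then $Qy\cdot y=0$ and $y\cdot D\Gamma=0$, so that
\begin{equation}\label{positive}
D^2Vy\cdot y=\Gamma\,D^2\Psi y\cdot y-(1-\Psi)\,\Gamma\,\gamma'(h)\log n\;D^2hy\cdot y\geq\Gamma.
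\end{equation}
Testing \eqref{feasible} with $y$ gives (ii).

Near a wall, $\partial_{zz}\Psi=\sum_l\psi''(n\pi_l(\xi))\geq n-c/n$. The $(z,z)$ entry of \eqref{feasible} then gives $|\theta|\geq nm\Gamma/c$, which contradicts (i).
\end{proof}

\subsection{The functions $u$ and $w$}

Define diagonal matrices $\Lambda_k$, $k\in\Z$, by $\Lambda_0=I$ and
$$(\Lambda_{k+1}\Lambda_k^{-1})_{ll}=\begin{cases}n^3,&l\in B_{k-1}\cup B_k,\\ n^{60},&\text{otherwise.}\end{cases}$$
Then $\Lambda_{k+5}=n^{186}\Lambda_k$. To express a function $f$ \emph{in units of level $k$} means to replace it by $\xi\mapsto n^{70k}f(\Lambda_k^{-1}\xi)$. Changes of units preserve $\LL$ and the order between Hessians. In passing from units of level $k+j$ to units of level $k$, the $B_k$ block of a Hessian is multiplied by a number $\kappa_j$, where
\begin{equation}\label{kappa}
\kappa_0=1,\quad\kappa_1=n^{-64},\quad\kappa_2=n^{-128},\quad\kappa_3=n^{-78},\quad\kappa_4=n^{-28},\quad\kappa_{j+5}=n^{22}\kappa_j.
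\end{equation}
In particular, $\kappa_{-1},\dots,\kappa_{-4}\leq n^{-50}$ and $\kappa_{-5}=n^{-22}$.

A \emph{tile of level $k$} has a center $x_T\in n^{-1}\Lambda_k^{-1}\Z^d$ and is the parallelepiped $T:=T[0]$, where
$$T[j]:=\{\rho_T\geq j\},\qquad\rho_T(x):=n^2\Big(\frac12-n\max_l\big|\pi_{k,l}(\Lambda_k(x-x_T))\big|\Big).$$
The map $(\pi_{k,l})_l$ is unimodular, so the tiles of one level cover $\R^d$ and have disjoint interiors. If $0\leq\rho_T(x)\leq4$, then $\Lambda_kx$ is near a wall. We choose smooth cut-off functions
\begin{itemize}
\item $\zeta_T$, supported in the interior of $T$ and equal to $1$ near $T[1]$,
\item $\chi_T$, supported in $T[2]$ and equal to $1$ near $T[3]$.
\end{itemize}
As functions of $\Lambda_k(x-x_T)$, they depend only on $k$ modulo $5$, and their derivatives of order $j\leq3$ are $O(n^{3j})$.

\begin{Definition}\label{tree}
The family $\F_0$ has the single member $T=\R^d$, for which $T[j]:=\R^d$, $\chi_T:=1$ and $m_T:=1$. The \emph{children} of $T\in\F_k$ are the tiles $T'\subset T[3]$ of level $k+1$ on which $3\leq h_{k+1}(\Lambda_{k+1}x)\leq6$. They receive the weights
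$$m_{T'}:=m_T\,\Gamma_{k+1}(\Lambda_{k+1}x_{T'}),$$
and $\F_{k+1}$ consists of all the children of members of $\F_k$. The \emph{gap} of $T$ is the set $T[1]$ with the interiors of the sets $T'[1]$ removed, $T'$ ranging over the children of $T$.
\end{Definition}

On a tile of level $k+1$, both $\rho_T$ and $h_{k+1}(\Lambda_{k+1}\cdot)$ have oscillation $O(1/n)$. Therefore
\begin{equation}\label{cover}
\text{if $x\in T[4]$ and $4\leq h_{k+1}(\Lambda_{k+1}x)\leq5$, then $x$ lies in a child of $T$.}
\end{equation}
The closed set $\Sigma:=\bigcap_k\bigcup_{T\in\F_k}T$ is null, because $T[3]$ is a fixed proper fraction of $T$. Every point outside $\Sigma$ lies in some gap.

The \emph{type} of $T\in\F_k$, $k\geq1$, consists of the residue of $k$ modulo $5$ and the class of $\Lambda_kx_T$ modulo $\Lambda_k\Lambda_{k-4}^{-1}\Z^d$. There are at most $n^{184d}$ types for each residue. We can therefore assign to them distinct lists of $10d$ numbers from $\{0,n^{-30},2n^{-30},\dots,n^{-10}\}$. For a type $\sigma$ of residue $k$, let $L_\sigma\in\LL$ carry the list of $\sigma$ on the label pairs of each group of $B_k$, and be zero elsewhere.

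Put $f_k(x):=n^{-70k}W_k(\Lambda_kx)$. For $T\in\F_k$ of type $\sigma$, let
$$q_T(x):=\tfrac12n^{-70k}L_\sigma\eta\cdot\eta,\qquad\eta:=\Lambda_k(x-x_T),$$
and let $r_T$ be $f_{k-5}$ minus its affine Taylor polynomial at $x_T$. For $k\geq1$ define
\begin{align*}
u_k&:=\sum_{T\in\F_{k-1}}\chi_Tf_k+\sum_{T\in\F_k}\zeta_T\,(q_T-r_T),\\
w_k&:=\sum_{T\in\F_{k-1}}m_T\,\chi_T\,n^{-70k}V_k(\Lambda_k\,\cdot).
\end{align*}
The term $q_T$ records the type of $T$ in the Hessian, and $r_T$ erases the oscillation which was added five levels earlier. Finally, set
$$u^k:=f_{-4}+\dots+f_0+u_1+\dots+u_k,\qquad w^k:=w_1+\dots+w_k.$$

Consider these functions in units of level $k$. For $T\in\F_{k-1}$, the cut-off $\chi_T$ is $O(1)$ in $C^3$. On $T\in\F_k$, the functions $q_T$ and $r_T$ are $O(n^{-10})$ and $O(n^{-22})$ in $C^3$. So, in these units,
\begin{equation}\label{sizes}
\|u_k\|_{C^3}\leq c,\qquad\|\zeta_T(q_T-r_T)\|_{C^3}\leq c/n,\qquad|D^2w_k|\leq cn^{63}m_T\ \text{ on }T\in\F_{k-1}.
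\end{equation}
In the original units, $|u_k|+|Du_k|\leq cn^{-10k}$ and $|w_k|\leq cn^{-8k}$. Hence $u^k\to u$ in $C^1$ and $w^k\to w$ uniformly. Both limits are periodic with respect to $\Lambda_{-4}^{-1}\Z^d$. They are smooth outside $\Sigma$, since all the terms of level at least $k+2$ vanish near the gap of a member of $\F_k$.

\subsection{The Hessians of $u$ and $w$}

Fix $T\in\F_k$, $k\geq1$, of type $\sigma$. We work near $T[1]$, in units of level $k$, and identify $x$ with $\eta=\Lambda_k(x-x_T)$. Define
\begin{align*}
H_\sigma(\eta)&:=D^2(f_{k-4}+\dots+f_k+u_{k+1}+u_{k+2}+u_{k+3}),\\
Y_\sigma(\eta)&:=m_T^{-1}D^2(w_k+w_{k+1}).
\end{align*}
These functions, and the position of the descendants of $T$, depend only on $\sigma$. Indeed, two tiles of the same level and type differ by a translation in $\Lambda_{k-4}^{-1}\Z^d$. It preserves the profiles and tilings of levels $\geq k-4$, and the types of levels $\geq k$. Levels $k$ and $k+5$ are related by a dilation.

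Near $T[1]$ the cut-offs in $u_1,\dots,u_k$ which belong to $T$ and its ancestors equal $1$, and the terms $r$ cancel $f_{-4},\dots,f_{k-5}$ up to an affine function. So, near the gaps of $T$, of its children and of its grandchildren,
\begin{equation}\label{modelu}
D^2u=H_\sigma(\eta)+Q_T.
\end{equation}
Here $Q_T\in\LL$ is the sum of the Hessians of the terms $q$ of $T$ and of its ancestors. Let $\mathcal Q_\sigma$ be the closure of the set of all $Q_T$ with $T$ of type $\sigma$. Summing geometric series with the help of \eqref{kappa}, we see that $\mathcal Q_\sigma$ is compact and
\begin{equation}\label{labels}
Q|_{B_k}=L_\sigma|_{B_k}+O(n^{-32})\qquad\text{for }Q\in\mathcal Q_\sigma.
\end{equation}

Write $H_\sigma(\eta)|_{B_k}=D^2W_k(\Lambda_kx_T+\eta)|_{B_k}+E(\eta)$. We claim that, for $\eta$ in the gap of $T$ and $\eta'$ anywhere in $T[1]$,
\begin{equation}\label{errors}
|E(\eta')|\leq cn^{-50},\qquad|DE(\eta)|\leq cn^{-4},\qquad|E(\eta)-E(\eta')|\leq cn^{-4}|\eta-\eta'|.
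\end{equation}
By \eqref{kappa}, the contribution of $f_{k-4},\dots,f_{k-1}$ to $E$ is $O(n^{-50})$ in $C^1$. By \eqref{sizes}, that of $u_{k+j}$ is $O(\kappa_j)$, with gradient $O(\kappa_jn^{60j})$. This is enough for $j=1,2$. The term $u_{k+3}$ is supported in the sets $T'[3]$, where $T'$ is a child of $T$. These sets are at distance at least $n^{-63}/c$ from the gap, and $\kappa_3n^{63}=n^{-15}$. This proves \eqref{errors}.

Similarly, near the gap of $T$,
\begin{equation}\label{modelw}
D^2w=m_T\big(Y_\sigma(\eta)+R\big),\qquad R:=m_T^{-1}D^2w^{k-1}.
\end{equation}
Let $\mathcal R_\sigma$ be the closed convex hull of the values of $R$ at all points of all tiles of type $\sigma$. The ancestor of $T$ at level $k-j$ has weight at most $n^{2j}m_T$, and $\Gamma_{k-j}$ varies by less than a factor $2$ on it. So, on $T$, $|D^2w_{k-j}|\leq cn^{2j+1}m_T$ in units of level $k-j$. By \eqref{kappa}, $\mathcal R_\sigma$ is compact, and its elements satisfy
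\begin{equation}\label{R}
\begin{aligned}
R|_{B_k}&=O(n^{-11})&&\text{in units of level }k,\\
R|_{B_{k+1}}&=O(n^{-13})&&\text{in units of level }k+1.
\end{aligned}
\end{equation}

\begin{Lemma}\label{pairs}
Let $\eta$ be in the gap of a tile of type $\sigma$.
\begin{enumerate}
\item If $Q\in\LL$ and $\partial_\theta H_\sigma(\eta)+Q$ is semi-definite, then $\theta=0$ and $Q=0$.
\item Let $\eta'$ be in $T'[1]$, where the type $\sigma'$ of $T'$ has the same residue as $\sigma$. Let $Q\in\mathcal Q_\sigma$, $Q'\in\mathcal Q_{\sigma'}$, and $s,t\geq0$ with $s+t=1$. If
$$s(H_\sigma(\eta)+Q)-t(H_{\sigma'}(\eta')+Q')$$
is semi-definite, then $s=t$ and $(\sigma,\eta,Q)=(\sigma',\eta',Q')$.
\end{enumerate}
\end{Lemma}
\begin{proof}
In (i), Lemma \ref{W} and \eqref{errors} give $\theta=0$. A semi-definite matrix with zero diagonal vanishes, so $Q=0$.

In (ii), one of the $25$ groups of $B_k$, say $G$, is clean at both points. By \eqref{clean} and \eqref{errors}, the $G$ block of our matrix has diagonal entries $O(n^{-50})$. As it is semi-definite, all its entries are $O(n^{-50})$. The entry at $P(G)$ gives $s-t=O(n^{-50})$. The label entries and \eqref{labels} then give $L_\sigma-L_{\sigma'}=O(n^{-32})$, so $\sigma=\sigma'$.

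Now put $\theta:=(s-t,\,t(\eta-\eta'))$. Since $|\eta-\eta'|\leq c/n$, Taylor's formula for $D^2W_k$ and \eqref{errors} show that the $B_k$ block of our matrix is
$$\big(\partial_\theta D^2W_k(\Lambda_kx_T+\eta)+sQ-tQ'\big)\big|_{B_k}+O(|\theta|/n).$$
By Lemma \ref{W}, $\theta=0$. So $s=t$ and $\eta=\eta'$. Then $Q-Q'$ is semi-definite, and therefore zero.
\end{proof}

The next lemma is the heart of the proof. Two consecutive blocks read the size of $\theta$, and on a gap their readings are incompatible.

\begin{Lemma}\label{key}
Let $\eta$ be in the gap of a tile $T$ of type $\sigma$. There are no $\theta$, $Q\in\LL$ and $R\in\mathcal R_\sigma$ such that
\begin{equation}\label{forbidden}
Y_\sigma(\eta)+R\leq\partial_\theta H_\sigma(\eta)+Q.
\end{equation}
Moreover, $w-u$ has no local maximum outside $\Sigma$.
\end{Lemma}
\begin{proof}
Assume \eqref{forbidden}, and let $x$ be the point of $T\in\F_k$ with coordinate $\eta$. First restrict \eqref{forbidden} to $B_k$. By \eqref{sizes}, the contribution of $w_{k+1}$ is $O(\kappa_1n^{63})=O(1/n)$. Using \eqref{errors} and \eqref{R}, we obtain \eqref{feasible} at $\xi=\Lambda_kx$, with $m=1/\Gamma_k(\Lambda_kx_T)$. On $T$ we have $1/2\leq m\Gamma_k\leq2$ and $3\leq h_k\leq6$. Lemma \ref{V} gives
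$$1/c\leq|\theta|\leq c\log^2n\qquad\text{and}\qquad x\in T[4].$$
In particular, $\chi_T=1$ near $x$.

Next rewrite \eqref{forbidden} in units of level $k+1$. This replaces $\theta=(t,e)$ by $\theta'=(t,\Lambda_{k+1}\Lambda_k^{-1}e)$, and
\begin{equation}\label{range}
1/c\leq|\theta'|\leq cn^{60}\log^2n.
\end{equation}
Restrict the inequality to $B_{k+1}$. On the right, $f_{k-4},\dots,f_k$ contribute $O(n^{-22}|\theta'|)$, and the second sum in $u_{k+1}$ contributes $O(|\theta'|/n)$. On the left, $R$ and $w_k$ contribute $O(n^{-13})$, while $\Gamma_{k+1}\geq n^{-2}$. So \eqref{feasible} holds at level $k+1$, with $m=1$ and $\theta'$ in place of $\theta$. There are three cases at the point $\Lambda_{k+1}x$.
\begin{itemize}
\item If $h_{k+1}\leq4$, then $\Gamma_{k+1}\leq1/n$, and Lemma \ref{V}(i) contradicts \eqref{range}.
\item If $h_{k+1}\geq5$, then $\Gamma_{k+1}\geq n^{61}$, and Lemma \ref{V}(ii) contradicts \eqref{range}.
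\item Otherwise $x$ lies in a child $T'$, by \eqref{cover}. Since $x$ is in the gap, $\rho_{T'}(x)\leq1$, which contradicts Lemma \ref{V}(iii).
\end{itemize}

At a local maximum of $w-u$ outside $\Sigma$ we would have $D^2w\leq D^2u$. In a gap of level $k\geq1$, this is \eqref{forbidden} with $\theta=(1/m_T,0)$ and $Q=Q_T/m_T$. In the gap of level $0$, the second half of the argument applies directly, with $\theta'=(1,0)$.
\end{proof}

From now on $n$ is fixed and sufficiently large. We record one more fact. There is $\varepsilon_0>0$ such that, for all $k\geq1$ and $T\in\F_k$,
\begin{equation}\label{bottom}
\lambda_{\max}(M)\geq\varepsilon_0|M|\ \text{ on }T[1],\qquad\text{for }M=D^2u^k,\ -D^2u^k,\ D^2w^k.
\end{equation}
Indeed, in units of level $k$, the matrices $\pm D^2u^k$ and $m_T^{-1}D^2w^k$ are bounded by $C$. Each has an eigenvalue at least $1/c$, by Lemma \ref{W}, \eqref{positive} and \eqref{R}. Up to scalars, there are only five changes of units.

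\subsection{The operator and the game}

Let $U:=\bigcup_{T\in\F_3}T[1]$.

\begin{Lemma}\label{operator}
There is a positively $1$-homogeneous function $F:\mathbb S\to\R$, smooth with positive definite gradient outside the origin, such that
$$D^2u\neq0,\qquad F(D^2u)=0,\qquad DF(D^2u):D^2w>0\qquad\text{on }U\setminus\Sigma.$$
\end{Lemma}
\begin{proof}
By \eqref{modelu} and Lemma \ref{pairs}(i), $D^2u\neq0$ on $U\setminus\Sigma$. Put $N(x):=D^2u(x)/|D^2u(x)|$, and let $K\subset\A$ be the closure of $N(U\setminus\Sigma)$.

{\bf Step 1.} \emph{The structure of $K$.} Let $N(x_i)\to N$ and $N(x_i')\to N'$. Along a subsequence, $x_i$ and $x_i'$ lie in gaps whose levels have fixed residues. After exchanging the two sequences if necessary, these residues are $k$ and $k+j$, with $j\in\{0,1,2\}$. Let $T_i$ be the tile whose gap contains $x_i$. Let $T_i'$ be the ancestor, $j$ levels up, of the tile whose gap contains $x_i'$. We can assume that $T_i$ and $T_i'$ have fixed types $\sigma$ and $\sigma'$, and that the data in \eqref{modelu} converge to $(\eta,Q)$ and $(\eta',Q')$. Lemma \ref{pairs}(ii) now shows that
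\begin{equation}\label{acausal}
\text{if $N,N'\in K$, $s,t\geq0$ and $sN-tN'$ is semi-definite, then $sN=tN'$.}
\end{equation}

It also shows that, if $N=N'$, then $(\sigma,\eta,Q)=(\sigma',\eta',Q')$. In that case $j\neq2$, since the gap of a tile does not meet its grandchildren. Hence the set of residues through which a given $N\in K$ can be approached has the form $\{k\}$ or $\{k,k+1\}$. Fix the limit data $(\sigma,\eta,Q)$ of one sequence with residue $k$, and compare it with all other sequences approaching $N$. We conclude that, whenever $N(x)$ is close to $N$,
\begin{equation}\label{chart}
\begin{gathered}
\text{$x$ lies in a tile $T$ of type $\sigma$, its coordinate is close to $\eta$,}\\
\text{and $Q_T$ is close to $Q$.}
\end{gathered}
\end{equation}

{\bf Step 2.} \emph{The operator near $K$.} Keep these data, and work in units of level $k$. By Lemma \ref{pairs}(i), the map
$$(t,\tilde\eta,\tilde Q)\longmapsto t\big(H_\sigma(\tilde\eta)+\tilde Q\big),\qquad t>0,\quad\tilde Q\in\LL,$$
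is an immersion at $(1,\eta,Q)$. By \eqref{chart}, its local image is a sub-manifold which contains the nearby part of the cone over $K$. Its tangent space
$$\mathcal T:=\{\partial_\theta H_\sigma(\eta)+\tilde Q:\ \theta\in\R^{1+d},\ \tilde Q\in\LL\}$$
contains no non-zero semi-definite matrix. Consequently, some positive definite matrix is orthogonal to $\mathcal T$, and the convex cone $\mathcal T-\{M\geq0\}$ is closed.

By Lemma \ref{key}, this cone does not meet the compact convex set $Y_\sigma(\eta)+\mathcal R_\sigma$. Separation gives a matrix $b\geq0$, orthogonal to $\mathcal T$, such that $b:M>0$ on that set. After adding a small positive definite matrix orthogonal to $\mathcal T$, we can assume that $b$ is positive definite. There is a smooth function which vanishes on the sub-manifold and has gradient $b$ at the base point.

Return to the original units, scale the base point to $N$, restrict the function to $\A$, and extend it by $1$-homogeneity. Since $b$ is orthogonal to the base point, the last operation does not change the gradient at $N$. We get a smooth function $F_N$ on a conical neighborhood of $N$. If the neighborhood is small, then on it $F_N$ vanishes on $K$ and $DF_N$ is positive definite. By \eqref{modelw} and \eqref{chart}, also $DF_N(N(x)):D^2w(x)>0$ whenever $N(x)$ belongs to it.

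Glue finitely many of these functions with a $0$-homogeneous partition of unity, and call the result $F_0$. On $K$ we have $F_0=0$, and $DF_0$ is a convex combination of the matrices $DF_N$. So $F_0$ has all the required properties near $K$.

{\bf Step 3.} \emph{Extension.} Let $\mathcal C$ be the closed cone over a small compact neighborhood of $K$ in $\A\cap\{F_0=0\}$. If the neighborhood is small enough, then
\begin{equation}\label{uniform}
\lambda_{\max}(M-M')\geq|M-M'|/C\qquad\text{for }M,M'\in\mathcal C.
\end{equation}
Otherwise, shrinking the neighborhood, we find $M_i\to M$ and $M_i'\to M'$ with $\max(|M_i|,|M_i'|)=1$, with $M,M'$ in the cone over $K$, and with $(M_i-M_i')/|M_i-M_i'|\to Z\leq0$. If $M\neq M'$, this contradicts \eqref{acausal}. If $M=M'$, then $DF_0(M):Z=0$, which is impossible.

Let $\mathcal P(M):=\nu\,\mathrm{Tr}M+(1-d\nu)\lambda_{\max}(M)$. By \eqref{uniform}, we can take $0<\nu<1/d$ so small that $\mathcal P\geq0$ on $\mathcal C-\mathcal C$. Define
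$$F_1(M):=\inf_{M'\in\mathcal C}\mathcal P(M-M').$$
Since $\mathcal P$ is sub-additive, $F_1$ is finite, Lipschitz and $1$-homogeneous. It vanishes on $\mathcal C$, and $DF_1\geq\nu I$ a.e. Also, $F_1(M+sI)=F_1(M)+s$. So, near $K$, $F_1(M)$ is the small solution $s$ of $F_0(M-sI)=0$. Thus $F_1$ is smooth near $K$, and $DF_1=DF_0/\mathrm{Tr}\,DF_0$ on $K$.

Finally, let $F_2(M):=\int F_1(M+\varepsilon|M|Z)\varrho(Z)\,dZ$, where $\varrho$ is a standard mollifier. This function is $1$-homogeneous and smooth outside $0$. It satisfies $|F_2-F_1|\leq C\varepsilon|M|$ and $DF_2\geq(\nu-C\varepsilon)I$. Take a $0$-homogeneous cut-off $\chi$, equal to $1$ near $K$ and supported where $F_1$ is smooth. For small $\varepsilon$, the function $F:=\chi F_1+(1-\chi)F_2$ has the stated properties.
\end{proof}

By homogeneity and compactness, $F$ is uniformly elliptic. We now realize it as the Hamiltonian of a game.

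\begin{Lemma}\label{game}
There is a smooth positive definite $a:\A\times\A\to\mathbb S$ such that $a(\alpha,\alpha)=DF(\alpha)$ and
\begin{equation}\label{strict}
a(\alpha,\beta):\alpha>F(\alpha),\qquad a(\alpha,\beta):\beta<F(\beta)\qquad\text{for }\alpha\neq\beta.
\end{equation}
In addition, there is a finite set of pairs of actions such that, whenever $\lambda_{\max}(M)\geq\varepsilon_0|M|$, one of these pairs satisfies $a(\alpha,\beta):M\geq0$.
\end{Lemma}
\begin{proof}
Near the diagonal take $a=DF(\beta)+2L(\alpha-\beta)$. By Euler's identity,
$$a:\beta=F(\beta)-L|\alpha-\beta|^2,\qquad a:\alpha\geq F(\alpha)+(L-C)|\alpha-\beta|^2.$$
So this works for large $L$, on a neighborhood of the diagonal where it is positive definite.

Let $\alpha\neq\beta$, and suppose that no positive definite $a$ satisfies \eqref{strict}. By separation in the plane, there are $s,t\geq0$, not both zero, such that
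$$a:(s\alpha-t\beta)\leq F(s\alpha)-F(t\beta)$$
for all positive definite $a$. Then $s\alpha\leq t\beta$ and $F(s\alpha)\geq F(t\beta)$. Uniform ellipticity forces $s\alpha=t\beta$, a contradiction. Hence some constant matrix works near $(\alpha,\beta)$. All the conditions are convex in $a$, so a partition of unity gives a global choice.

For the last claim, take the matrices $L(y\otimes y+\varepsilon I)$, with $\varepsilon$ small and $y$ in a sufficiently dense finite set of unit vectors. For large $L$ they all satisfy \eqref{strict} near the pair $(I,-I)/\sqrt d$. Using cut-off functions, we make $a$ take these values at distinct points near that pair.
\end{proof}

\subsection{Comparison without verification}\hfill

\noindent\emph{Proof of Theorem \ref{main}.} Part (i) follows from Lemmas \ref{operator} and \ref{game}.

{\bf Step 1.} \emph{The domain.} The periodic function $w-u$ attains its maximum. By Lemma \ref{key}, it does so only on $\Sigma$. Let $T_0\in\F_3$ contain a maximum point. Choose a smooth convex domain $\Omega\supset T_0[2]$ whose closure lies in the interior of $T_0[1]$. Then $\partial\Omega\cap\Sigma=\emptyset$, so $g:=u|_{\partial\Omega}$ is smooth. After subtracting one constant from $w$ and from all the $w^k$, we have
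$$w<u\ \text{ on }\partial\Omega,\qquad w>u\ \text{ on some closed ball }\mathcal B\subset\Omega\setminus\Sigma.$$

{\bf Step 2.} \emph{The value.} We show that $u$ is a viscosity solution in the interior of $T_0[1]$. Outside $\Sigma$ it is a classical solution. Let $x\in\Sigma$, and let $T\in\F_k$ contain $x$, so that $x\in T[3]$. Choose a group $G\subset B_k$ which is clean at $\Lambda_kx$, and write $P(G)=\{p,q\}$. In units of level $k$, consider the centered second differences at $x$ with steps $n^{-4}(e_p\pm e_q)$. These steps stay in $T[1]$, where $D^2u^k|_G=D^2W_k|_G+O(n^{-10})$. Also $u-u^k=O(n^{-70})$. By \eqref{clean}, the two second difference quotients of $u$ are $\pm1+O(n^{-10})$.

In the original units these quotients are multiplied by a factor which grows by $n^{22}$ every five levels. So they tend to $\pm\infty$ as $k\to\infty$, and no $C^2$ function touches $u$ at $x$ from either side. Hence $v:=u|_{\overline\Omega}$ solves \eqref{pde}. Comparison between semi-continuous sub- and super-solutions holds for every uniformly elliptic equation of this form \cite[Section 5.C]{CIL}.

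The inf-convolutions $v_\varepsilon$ of $u$ are semi-concave and converge uniformly to $u$. For small $\varepsilon$ they satisfy $F(D^2v_\varepsilon)\leq0$ a.e.\ in $\Omega$ \cite[Section 5.1]{CC}. Let $\beta_\varepsilon:=D^2v_\varepsilon/|D^2v_\varepsilon|$, with a fixed action where this is undefined. Then $a(\alpha,\beta_\varepsilon):D^2v_\varepsilon\leq0$ a.e., for every $\alpha$. Apply It\^o's formula to mollifications of $v_\varepsilon$, whose Hessians are bounded above and converge a.e. By \eqref{krylov} and Fatou's lemma, $\E[v_\varepsilon(X_\tau)]\leq v_\varepsilon(x)$ along every weak solution. Thus $v^*\leq v$, and symmetrically $v\leq v_*$. This proves (ii).

{\bf Step 3.} \emph{Smooth feedbacks with the wrong pay-off.} On $\Omega\setminus\Sigma$ we have $a(\alpha^*,\beta^*)=DF(D^2u)$. Therefore, for some $\delta_0>0$,
$$a(\alpha^*,\beta^*):D^2u=0,\qquad a(\alpha^*,\beta^*):D^2w\geq\delta_0\mathbb I_{\mathcal B}.$$
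Let $\Sigma_k$ be the union of the sets $T[1]$ over $T\in\F_k$ with $T\subset T_0$. These compact sets decrease to $\Sigma\cap\Omega$, and for large $k$ they miss $\mathcal B$ and $\partial\Omega$. On $\overline\Omega\setminus\Sigma_k$ we have $u^k=u$ and $w^k=w$.

Let $M_k$ equal $D^2w^k$ on $\{w^k>u^k\}$, and $D^2u^k$ elsewhere. Define feedbacks $(\bar\alpha_k,\bar\beta_k)$ as follows. Outside $\Sigma_k$ they equal $(\alpha^*,\beta^*)$. On $\Sigma_k$ they are the first of the finitely many pairs of Lemma \ref{game} for which $a:M_k\geq0$. Such a pair exists by \eqref{bottom}. Then
$$a(\bar\alpha_k,\bar\beta_k):M_k\geq\delta_0\mathbb I_{\mathcal B}\quad\text{in }\Omega.$$
Since $\A$ is connected, there are smooth feedbacks $(\alpha_k,\beta_k)$, constant near infinity, whose distance in $L^d(\R^d)$ from $(\bar\alpha_k,\bar\beta_k)$ is at most $2^{-k}/(1+\sup_\Omega|M_k|)$. They converge a.e.\ to $(\alpha^*,\beta^*)$.

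Apply the It\^o--Tanaka formula to $u^k+(w^k-u^k)^+$, which equals $g$ on $\partial\Omega$. Dropping the local time and using \eqref{krylov}, we obtain
$$J(\PP_k^x)\geq u^k(x)+\delta_0\,\E^{\PP^x_k}\int_0^\tau\mathbb I_{\mathcal B}(X_t)\,dt-C2^{-k}.$$
By the support theorem \cite[Section I.8]{B}, the probability of staying in a given tube around a given path is bounded below in terms of the tube and the ellipticity constants only. So the middle term is at least some $\delta(x)>0$ independent of $k$. This proves (iv).

{\bf Step 4.} \emph{Weak solutions of optimal play.} Let $\PP^+$ be a limit point of $(\PP_k^x)$. It belongs to $\mathcal X^x(\alpha^*,\beta^*)$. As $\Omega$ is convex and the diffusion is non-degenerate, $X$ leaves $\overline\Omega$ immediately after $\tau$, $\PP^+$-a.s. So $g(X_\tau)$ is $\PP^+$-a.s.\ continuous on the path space, and $J(\PP^+)\geq v(x)+\delta(x)$.

Repeat Step 3 with $M_k=-D^2u^k$ and $\delta_0=0$, applying It\^o's formula to $-u^k$. This gives $\PP^-\in\mathcal X^x(\alpha^*,\beta^*)$ with $J(\PP^-)\leq v(x)$. The convex combinations of $\PP^-$ and $\PP^+$ prove (iii). \hfill$\square$

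\section{Linearized equations and Dynkin games}

The theorem can be restated without any reference to games. The two sequences of smooth feedbacks in Steps 3 and 4 give the following.

\begin{Corollary}
Let $F$, $v$, $\Omega$ and $g$ be as in Theorem \ref{main}. There are smooth coefficients $a_k^+$ and $a_k^-$, with ellipticity constants independent of $k$, which both converge a.e.\ to $DF(D^2v)$, such that the solutions of
$$a_k^\pm:D^2\varphi_k^\pm=0\ \text{ in }\Omega,\qquad\varphi_k^\pm=g\ \text{ on }\partial\Omega$$
satisfy $\limsup_k\varphi_k^-\leq v<\liminf_k\varphi_k^+$ everywhere in $\Omega$.
\end{Corollary}

Thus a well-posed non-linear Dirichlet problem can have an ill-posed linearization. The ambiguity appears already for the boundary values of $v$ itself.

This explains the difference from \cite{BS}. In a Dynkin game the players do not alter the generator. The operator which drives the state is the one which appears in the obstacle problem, so comparison for that problem controls all weak solutions. When the volatility is controlled, comparison for the Isaacs equation still determines the value. But optimal play is driven by the linearized equation, which does not inherit uniqueness from the Isaacs equation. We do not know the smallest dimension in which this can happen.

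\end{document}
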